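\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmin}{b_{\mathrm{min}}}
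\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Minimax Regret in Polynomial Time for Online Convex Optimization with Unknown Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization (OCO) in $\Rb^d$ against an adaptive adversary, where $n$ unknown linear constraints are observed with noise and must hold in every round.
Hutchinson, Chen and Alizadeh obtained $\Oc(d\sqrt{T}\log T)$ regret for this problem in exponential time, and $\Octil(d^{3/2}\sqrt{T})$ regret in polynomial time.
We give a polynomial-time algorithm that, with probability $1-\delta$, never violates a constraint and has regret $\Oc(\sqrt{dT(d+\log(n/\delta))})$, plus a term that is polylogarithmic in $T$.
We also prove a lower bound. It matches the leading term up to a universal constant when $n\le e^d$ and the noise is not very small.
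The algorithm has no optimistic action set. It explores in such a way that its unused regret budget against each action is a confidence bound on the constraints at that action.
\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a player repeatedly commits to an action $x_t$ and is then shown the convex cost $f_t$ that it has to pay.
We study the version in which every action must also satisfy $Ax_t\le b$, although the matrix $A$ can be learned only from noisy measurements of $Ax_t$.

The best guarantee that we know of for this problem is Theorem 1 of \cite{hca}.
Let $\sigma$ be the ratio of the noise level to the safety margin at the origin, and let $\chi$ be the ratio of the range of the constraints to that margin.
With the diameter and the Lipschitz constant scaled to one, their algorithm OSOCO is safe with high probability and has regret of order
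\begin{equation}\label{eq:old}
\sigma d\sqrt{T\log (T)\log(nT/\delta)}+\chi\sqrt{dT\log T}+d\sqrt{T}\log T+\sqrt{T\log(1/\delta)}.
\end{equation}
To attain \eqref{eq:old}, OSOCO runs Hedge on an exponentially large cover of a nonconvex optimistic set. Its polynomial-time variant loses a further factor of $\sqrt d$.

We show that neither this loss nor the factors of $\log T$ are needed.
Our approach is built on what we call \emph{regret credit}: the amount by which the regret against an action $x$ falls short of a worst-case budget.
We construct an online algorithm whose credit against $x$ bounds the least-squares error at $x$, for all $x$ at once.
So wherever the constraints are poorly known, the player has already earned enough to pay for being cautious. Our results are as follows.
\begin{itemize}
\item Under the assumptions of \cite{hca}, our algorithm has no violation and regret of order
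\begin{equation}\label{eq:new}
\sigma\sqrt{dT\big(d+\log(n/\delta)\big)}+\sqrt{T\log(n/\delta)}
\end{equation}
with probability $1-\delta$, up to an additive term polylogarithmic in $T$ (Theorem~\ref{thm:main}).
Relative to \eqref{eq:old}, the leading term has no $\log T$ and no $\chi$, its dependence on $d$ vanishes with the noise, and $\log(n/\delta)$ is added to $d$ instead of multiplying it.
\item The same algorithm runs in polynomial time, in the sense that it solves only polynomially many convex programs (Proposition~\ref{prop:time}).
\item Every safe algorithm has regret $\Omega\big(\sigma\sqrt{dT(d+\log(1/\delta))}+\sqrt T\big)$ (Theorem~\ref{thm:lower}).
Hence, for large $T$, \eqref{eq:new} is the minimax rate if $n\le e^d$ and $\sigma\ge d^{-1/2}$. It is also the minimax rate for every $\sigma$ if $n$ and $\delta$ are constants.
\end{itemize}

\subsection{Overview}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:alg} describes the algorithm.
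Section~\ref{sec:anal} contains the upper and lower bounds, together with the lemmas on which they rest.
Section~\ref{sec:eff} treats computation, and Section~\ref{sec:stoch} treats stochastic constraints.
The proofs of the two theorems are in the appendices.

\subsection{Related work}

\paragraph{OCO with Unknown Static Constraints}
\cite{ck} introduced the problem and proved $\Octil(T^{2/3})$ regret.
\cite{hca} and \cite{sy} reached $\Octil(\sqrt T)$ by shrinking optimistic actions until they are provably safe.
From \cite{hca} we take the problem formulation, the use of scaling toward the origin, and the reductions in Sections~\ref{sec:exp} and~\ref{sec:stoch}.
Running Hedge \citep{fs} over a family of convex online learners is an idea from their efficient variant and from \cite{cck}.

\paragraph{Linear Bandits and Safe Learning}
For safe stochastic linear bandits, \cite{gs} describe the same gap between $\Octil(d\sqrt T)$ regret and efficiently attainable $\Octil(d^{3/2}\sqrt T)$ regret.
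Without constraints, \cite{wkj} base exploration on Gaussian widths, and \cite{gopalan} obtains $\Oc(d\sqrt T)$ expected regret with one linear optimization per round.
The last paper is the closest to ours in technique.
It freezes the estimate within doubling stages, compares the estimation error with a Gaussian perturbation, and cancels that error against a gain from the preceding stage. Our outer loop shares all three features.
Its analysis concerns a single fixed linear reward.
What is new here is an exploration rule that works while an adaptive adversary changes a convex cost (Lemma~\ref{lem:design}), and an observable convex confidence bound that certifies safety (Lemma~\ref{lem:conf}).

\paragraph{Negative Regret}
Offsetting estimation error by negative regret against the comparator is an established device in adversarial bandits \citep{ble,llwz}.
We also draw on perturbed leaders \citep{kv} and barycentric spanners \citep{ak}.

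\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\Bb$ for the Euclidean unit ball, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.
Vector inequalities are entrywise, and $\preceq$ is the semidefinite order.
Logarithms are natural unless marked otherwise.
From here on, $\Oc(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

\section{Problem Setup}\label{sec:setup}

We work in the model of \cite{hca}.
The player knows a convex set $\Xc\subseteq\Rb^d$, a limit $b\in\Rb^n$ and the horizon $T$. It does not know $A\in\Rb^{n\times d}$, whose rows are $a_i^\top$.
In round $t$ it picks $x_t\in\Xc$, while the adversary picks a convex $f_t:\Xc\to\Rb$ as a function of $x_1,\dots,x_{t-1}$. This function may depend on $A$.
The player then sees $f_t$ and $y_t=Ax_t+\epsilon_t$.
It must keep $Ax_t\le b$ in all rounds, and its regret is
\[
R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
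x^\star\in\argmin_{x\in\Yc}\sum_{t=1}^Tf_t(x),\qquad \Yc=\{x\in\Xc:Ax\le b\}.
\]

\begin{assumption}[Costs and actions]\label{as:1}
Each $f_t$ is $G$-Lipschitz, and $\Xc$ is a closed subset of $(D/2)\Bb$.
\end{assumption}
\begin{assumption}[Constraints]\label{as:2}
We have $\zero\in\Xc$, $\bmin:=\min_ib_i>0$, and $\|a_i\|\le S$ for all $i$.
\end{assumption}
\begin{assumption}[Noise]\label{as:3}
There is $\rho>0$ such that $\Eb[e^{\lambda\epsilon_{t,i}}\mid x_1,\epsilon_1,\dots,\epsilon_{t-1},x_t]\le e^{\lambda^2\rho^2/2}$ for all $t$, $i$ and $\lambda\in\Rb$.
\end{assumption}

As usual, the player's random bits are private, so Assumption~\ref{as:3} still holds when we also condition on them.
An adversary with its own independent randomness is covered by conditioning on that randomness.
We assume that $\Xc$ spans $\Rb^d$, since otherwise we can restrict to its span.

\paragraph{Normalization}
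Put $\sigma=\rho/\bmin$ and $\chi=\max(2,SD/\bmin)$.
Divide actions by $D/2$, divide $f_t-f_t(\zero)$ by $DG/2$, and divide the $i$th constraint and its feedback by $b_i$. Then
\[
\Xc\subseteq\Bb,\qquad f_t\text{ is $1$-Lipschitz},\qquad |f_t|\le1,\qquad b=\one,\qquad\|a_i\|\le\chi,
\]
and the noise is $\sigma$-subgaussian.
All algorithms, lemmas and proofs use these units. Regret in the original units is obtained by multiplying by $DG/2$.

\section{Algorithm}\label{sec:alg}

Our method, \emph{Credit-based Safe OCO} (CSOCO), is Algorithm~\ref{alg:main}.
It proceeds in phases, and each phase calls the online algorithm \emph{DesignHedge} (Algorithm~\ref{alg:dh}).

\begin{algorithm}[ht]
\caption{Credit-based Safe OCO (CSOCO)}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $T\le\tau_0$, play $\zero$ in every round. Otherwise set $\Yc_1=\Xc/\chi$.
\FOR{$j=1,2,\dots$, until $T$ rounds have been played}
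\STATE Find a $2$-approximate barycentric spanner $v_1,\dots,v_d$ of $\Yc_j$, and set $Q_j=4d\sum_iv_iv_i^\top$.
\STATE Play each $v_i$ for $q$ rounds.
\STATE Run DesignHedge$(\Yc_j,Q_j,\tau_j,c(\nu_j),m,\nu_j)$. Let $I_j$ be the set of these $\tau_j$ rounds.
\STATE Summing over all rounds of this phase, set $V_j=\sum_tx_tx_t^\top$ and $\hat A_j=\big(\sum_ty_tx_t^\top\big)V_j^{-1}$.
\STATE Set $H_j(x)=\Gamma(\nu_j)\sqrt{\tau_j}-\sum_{t\in I_j}\big(f_t(x_t)-f_t(x)\big)$ and $U_j(x)=H_j(x)/(24\tau_j)$.
\STATE Set $\Yc_{j+1}=\Xc\cap\big\{sz:\ z\in\Yc_j,\ s\in[0,\chi],\ s\big(\hat A_jz+U_j(z)\one\big)\le\one\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Details on CSOCO}

\paragraph{Parameters}
The inputs are $\delta\in(0,1/2)$ and an integer $m\in[1,e^d]$.
With $C_0$ the universal constant of Lemma~\ref{lem:compare}, define for $\nu\in(0,1)$
\[
c(\nu)=68\,C_0\,\sigma\sqrt{1+\frac{\log(2n/\nu)}{\log(2m)}},\qquad
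\Gamma(\nu)=6d\,c(\nu)+4\sqrt{\log(2m/\nu)}.
\]
The schedule is
\begin{gather*}
\nu_0=\frac{\delta}{12T},\qquad \tau_0=\lceil\Gamma(\nu_0)^2\rceil,\qquad j_0=1+\lceil\log_2\chi\rceil,\qquad q=4d\lceil1+\log(d/\nu_0)\rceil,\\
\tau_j=\tau_0\,2^{\max(j-j_0,0)},\qquad \nu_j=\tau_j\nu_0\qquad(j\ge1).
\end{gather*}

\paragraph{Phase Initialization}
A $2$-approximate barycentric spanner consists of $d$ points of $\Yc_j$ such that each $x\in\Yc_j$ is a linear combination of them with coefficients in $[-2,2]$.
It can be found with $\Oc(d^2\log (2d))$ linear optimizations \citep{ak}.
By Cauchy--Schwarz, $xx^\top\preceq Q_j$ for all $x\in\Yc_j$.

\paragraph{Phase Termination}
Constraint feedback is read only when a phase ends.
The function $H_j$ is the regret credit. It is convex and known to the player.
Its multiple $U_j$ replaces the usual ellipsoidal confidence width.
By linearity, a confidence bound at $z$ extends along the ray through $z$, which lets $\Yc_{j+1}$ reach beyond $\Yc_j$.

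\subsection{The Online Algorithm DesignHedge}\label{sec:dh}

DesignHedge plays $\tau$ rounds, numbered $1,\dots,\tau$ here, on a compact convex set $\Kc\subseteq\Xc$.
It is given $Q\succ0$ with $xx^\top\preceq Q$ on $\Kc$. Define
\[
\phi_t(y)=\max_{x\in\Kc}\Big\{\ip yx-\sum_{s\le t}f_s(x)-\frac{\sqrt\tau}2\|x\|^2\Big\}.
\]
The function $\phi_t$ is convex and differentiable, and $\nabla\phi_t(y)\in\Kc$ is the unique maximizer, that is, the regularized leader with perturbation $y$.

A \emph{tuple} $\ub=(u_1,\dots,u_{2m})$ consists of $m$ independent uniform points on the sphere of radius $\sqrt d$, followed by their negatives.
Let $k=\log(2m)$, $\zeta=\sqrt{k/\tau}$, and $\smax_lz_l=\zeta^{-1}\log\sum_{l=1}^{2m}e^{\zeta z_l}$.
The algorithm maintains a matrix $B_t$ that maps points of the sphere to perturbations.
In round $t$ it draws independent tuples $\ub^1,\dots,\ub^M$, where
\[
M=\big\lceil8L^2\big(d^2\log(1+16L)+\log(4\tau/\nu)\big)\big\rceil,\qquad L=32c\sqrt d\,\tau^{9/2}.
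\]
With $\alpha_t=2/t$ and $\mu_t=ct^{3/2}/2$, it then forms the following functions of $\Delta\in\Rb^{d\times d}$:
\begin{align*}
B_t(\Delta)&=B_{t-1}\big((1+\alpha_t)I-\Delta\big),\\
\psi_t(\Delta,u)&=\phi_{t-1}\big(B_t(\Delta)u\big)+\tfrac{\mu_t}2\|\Delta u\|^2,\\
\Psi_t(\Delta)&=\frac1M\sum_{r=1}^M\smax_l\psi_t(\Delta,u^r_l)+\tfrac{\mu_t}2\|\Delta\|_F^2 .
\end{align*}

\begin{algorithm}[ht]
\caption{DesignHedge$(\Kc,Q,\tau,c,m,\nu)$}\label{alg:dh}
\begin{algorithmic}[1]
\STATE Set $B_0=\sqrt2\,c\,Q^{-1/2}$.
\FOR{$t=1,\dots,\tau$}
\STATE Draw fresh tuples $\ub^1,\dots,\ub^M$.
\STATE Set $\Delta_t=\argmin_{\|\Delta\|\le\alpha_t}\Psi_t(\Delta)$ and $B_t=B_t(\Delta_t)$.
\STATE Draw $r\in[M]$ uniformly, then $l\in[2m]$ with probability proportional to $e^{\zeta\psi_t(\Delta_t,u_l^r)}$.
\STATE Play $x_t=\nabla\phi_{t-1}(B_tu^r_l)$ and observe $f_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

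By default the perturbation grows by the factor $1+\alpha_t$, and $\Delta_t$ can cancel this growth at a quadratic price.
We will see that cancelling is worthwhile only in directions that the played action explores.
The term $\|\Delta u\|^2$ inside the soft maximum keeps this true even though the selected $u_l^r$ need not be isotropic.

\section{Analysis}\label{sec:anal}

\subsection{High-probability Guarantees}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and write $\Gamma=\Gamma(\delta)$.
With probability at least $1-\delta$, CSOCO satisfies $Ax_t\le b$ for every $t\in[T]$ and
\[
R_T\le DG\cdot\Oc\Big(\Gamma\sqrt T+(\Gamma^2+d^2)\log(dT/\delta)\log(\chi T)\Big).
\]
For $m=\lfloor\min(n/\delta,e^d)\rfloor$ we have
\[
\Gamma=\Oc\Big(\frac\rho\bmin\sqrt{d\big(d+\log(n/\delta)\big)}+\sqrt{\log(n/\delta)}\Big).
\]
For $m=1$ we have $\Gamma=\Oc\big(\frac{\rho}{\bmin}d\sqrt{\log(n/\delta)}+\sqrt{\log(1/\delta)}\big)$.
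\end{theorem}

The proof, in Appendix~\ref{app:main}, combines three lemmas. The first involves no constraints and no noise.

\begin{lemma}[Online Design]\label{lem:design}
With probability at least $1-3\nu$ over the random bits of DesignHedge, the matrix $B=B_\tau$ is invertible and
\begin{gather}
\sum_{t=1}^\tau x_tx_t^\top+\big(1+\log(d/\nu)\big)Q\ \succeq\ \frac{c^2\tau^2}2(BB^\top)^{-1},\label{eq:info}\\
\Eb_\ub\max_l\max_{x\in\Kc}\Big\{\ip{Bu_l}x+\sum_{t=1}^\tau\big(f_t(x_t)-f_t(x)\big)\Big\}<\Big(6cd+4\sqrt{\log(2m/\nu)}\Big)\sqrt\tau.\label{eq:credit}
\end{gather}
Here $\Eb_\ub$ averages over a new tuple, with everything else fixed.
\end{lemma}

Inequality \eqref{eq:info} says that the perturbation is large compared with the statistical uncertainty. It comes from the optimality condition for $\Delta_t$.
Inequality \eqref{eq:credit} says that the regret stays within budget even if the comparator receives the perturbation as a bonus.
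It comes from comparing $\Delta_t$ with $\alpha_tI$, which costs $2cd/\sqrt t$ in round $t$.
This comparison takes the place of the elliptic potential lemma, and it produces no logarithm.

\begin{lemma}[Credit Bounds the Error]\label{lem:conf}
For each phase $j$, with probability at least $1-4\nu_j$,
\begin{equation}\label{eq:conf}
\|(\hat A_j-A)x\|_\infty\le U_j(x)\qquad\text{for all }x\in\Yc_j.
\end{equation}
\end{lemma}

The actions of a phase do not depend on the noise of that phase.
The estimation error is therefore subgaussian, and Talagrand's comparison inequality lets it take the place of the perturbation in \eqref{eq:credit}.

\begin{lemma}[Cost of Pessimism]\label{lem:pess}
Suppose that \eqref{eq:conf} holds in all $N$ phases. Then every action is feasible, and
\[
R_T\le\sum_{j=1}^N\Gamma(\nu_j)\sqrt{\tau_j}+j_0\tau_0+2dqN.
\]
\end{lemma}

In each phase we compete with a multiple of $x^\star$ that lies in $\Yc_j$.
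After the first $j_0$ phases, the loss from this shrinkage is at most a third of the credit from the previous phase.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $n\ge1$, $\delta\le1/16$, $SD\ge10\bmin$ and $T\ge3\sigma^2d(d+\log(1/\delta))$.
Suppose that on every instance with these parameters, an algorithm has no violation and $R_T\le R$ with probability at least $1-\delta$. Then
\[
R\ge DG\cdot\Omega\Big(\frac\rho\bmin\sqrt{dT\big(d+\log(1/\delta)\big)}+\sqrt T\Big).
\]
\end{theorem}

Some condition on $SD/\bmin$ is necessary, because the constraints are vacuous when $SD\le2\bmin$.
The proof, in Appendix~\ref{app:lower}, embeds a linear bandit in one constraint and then applies standard testing arguments \citep[Chapters 17 and 24]{ls}.

\subsection{Expectation Guarantees}\label{sec:exp}

\begin{proposition}\label{prop:exp}
Let $T\ge2$, and run CSOCO with the limit $(1-1/T)b$ and $\delta=1/(\chi T)$.
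Then $\Eb[Ax_t]\le b$ for all $t$, and $\Eb[R_T]$ obeys the bound of Theorem~\ref{thm:main} with this $\delta$.
\end{proposition}
\begin{proof}
Tightening at most doubles $\sigma$ and $\chi$.
In the normalized units of the untightened problem, $\Eb[a_i^\top x_t]\le1-1/T+\delta\chi=1$.
The point $(1-1/T)x^\star$ meets the tightened constraints, and its total cost exceeds that of $x^\star$ by at most $1$.
The failure event adds at most $2T\delta\le1$ to the expected regret.
\end{proof}

\section{Computational Efficiency}\label{sec:eff}

We use real arithmetic and treat convex programs as solved exactly, as \cite{hca} do for their projections.

\begin{proposition}\label{prop:time}
Each round of CSOCO requires at most one strongly convex minimization in $d^2$ variables.
The value and gradient of its objective are obtained from $2mM$ convex programs in $d+\Oc(\log(\chi T))$ variables, where $M=\mathrm{poly}(d,T,\log(1/\delta))$.
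Each phase requires $\Oc(d^2\log(2d))$ further programs of the latter size.
\end{proposition}
\begin{proof}
The soft maximum is convex and increasing, so $\Psi_t$ is strongly convex.
Evaluating it and its gradient takes $2mM$ concave maximizations over $\Yc_j$.
For $r\ge0$, we have $x\in r\Yc_{j+1}$ if and only if $x\in r\Xc$ and some $r'\in[0,\chi r]$ satisfies
\[
x\in r'\Yc_j,\qquad\hat A_jx+r'U_j(x/r')\one\le r\one .
\]
The perspective $r'U_j(x/r')$, read as $0$ when $r'=0$, is jointly convex.
Unrolling this recursion describes $\Yc_j$ by convex constraints with one extra variable per phase, and there are $\Oc(\log(\chi T))$ phases.
The bound on $M$ follows from $c(\nu_j)^2\le\tau_j\le2T$ (see \eqref{eq:sched}). The per-phase programs compute the spanner.
\end{proof}

Thus the sharp bound of Theorem~\ref{thm:main} is attained in time polynomial in $d$, $n$, $T$, $\log\chi$ and $1/\delta$.
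With $m=1$, the time is polynomial in $\log(1/\delta)$ instead of $1/\delta$.
The degree is high, since $M$ grows roughly as $T^9$, and we do not claim that the method is practical.

\section{Extension to OCO with Stochastic Linear Constraints}\label{sec:stoch}

Suppose now that the player observes $g_t(x_t)=A_tx_t-b_t$, where the pairs $(A_t,b_t)$ are i.i.d.
As in \cite{hca}, the rows of $A_t$ have norm at most $G_g$, $\|b_t\|\le F$, and $b=\Eb[b_t]$ is known and positive.
Regret is measured against the actions that satisfy $\Eb[A_t]x\le b$.

\begin{corollary}
With $y_t=g_t(x_t)+b$, $S=G_g$ and $\rho=G_gD+2F$, the algorithm of Proposition~\ref{prop:exp} has $\Eb[g_t(x_t)]\le\zero$ for all $t$, and the expected regret stated there.
\end{corollary}
\begin{proof}
Let $A=\Eb[A_t]$. The entries of $y_t-Ax_t$ are conditionally centered and bounded by $\rho$, so Hoeffding's lemma gives Assumption~\ref{as:3}.
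Moreover, $\Eb[g_t(x_t)]=\Eb[Ax_t]-b$.
\end{proof}

\section{Future Work}

Our two bounds need not match when $n>e^d$, or when $\sigma\ll d^{-1/2}$ and $n/\delta$ is large, and we have not optimized the additive term.
Lemma~\ref{lem:conf} relies on the adversary reacting to the actions only, as the model specifies. We do not know whether \eqref{eq:new} is attainable if the adversary also sees $y_t$.
It would also be useful to reach this rate with a few projections per round.

\appendix

\section{Proof of Theorem~\ref{thm:main} (High-probability Guarantees)}\label{app:main}

After some preliminaries we prove Lemmas~\ref{lem:design}, \ref{lem:conf} and~\ref{lem:pess}, and then the theorem. Two side lemmas come last.

\subsection{Preliminaries}

If $T\le\tau_0$, the player is safe and $R_T\le\tau_0$. So assume $T>\tau_0$.
Let $N$ be the number of phases begun by round $T$, which is deterministic.
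We complete the last phase with fictitious rounds in which $f_t=0$ and $\epsilon_t=\zero$. This does not change the regret.
We have $\sum_{j<N}\tau_j<T$ and $\tau_N\le2\tau_{N-1}$, and $\Gamma(\cdot)$ is decreasing. Therefore
\begin{equation}\label{eq:sched}
\tau_N\le2T,\qquad\sum_{j=1}^N4\nu_j\le\delta,\qquad N\le j_0+\log_2(2T),\qquad\Gamma(\nu_j)\le\sqrt{\tau_j}.
\end{equation}
In particular $H_j\le3\tau_j$, so $U_j\le1/8$ always.

By induction, each $\Yc_j$ is compact and convex, contains $\zero$, and spans $\Rb^d$.
Indeed, compactness follows from continuity of $U_j$, and convexity from convexity of its perspective.
The last two properties hold because $sz\in\Yc_{j+1}$ for any $z\in\Yc_j$ and all small $s\ge0$.
Hence the algorithm is always well defined.

\subsection{Online Design (Lemma~\ref{lem:design})}

Let $\Eb_t$ denote expectation over the choice of $u=u^r_l$ in round $t$, given the past and the tuples of that round.
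Write $x(u)=\nabla\phi_{t-1}(B_tu)$ and $\Sigma_t=\Eb_t[x(u)x(u)^\top]$.
Within a round we drop the subscript $t$ from $\alpha_t$, $\mu_t$ and $\Delta_t$.

\paragraph{Optimality condition:}
Fix a unit vector $y$. For $h\in[0,1]$, the matrix $(I-hyy^\top)\Delta$ has norm at most $\alpha$.
So the derivative of $\Psi_t$ along this path is nonnegative at $h=0$:
\[
0\le\Eb_t\Big[\ip{x(u)}{B_{t-1}y}\ip y{\Delta u}-\mu\ip y{\Delta u}^2\Big]-\mu\|\Delta^\top y\|^2 .
\]
Completing the square bounds the bracket by $\ip{x(u)}{B_{t-1}y}^2/(4\mu)$. As $y$ was arbitrary,
\begin{equation}\label{eq:foc}
\Delta\Delta^\top\preceq\frac1{4\mu^2}B_{t-1}^\top\Sigma_tB_{t-1}.
\end{equation}

\paragraph{Proof of \eqref{eq:info}:}
Let $E=(1+\alpha)I-\Delta$ and $P=\Delta\Delta^\top/\alpha$, so that $0\preceq P\preceq\alpha I$. Expanding the products shows that
\[
EE^\top=(1+\alpha)I-P+\frac{1+\alpha}\alpha(\alpha I-\Delta)(\alpha I-\Delta)^\top\succeq(1+\alpha)I-P\succeq I.
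\]
Thus $E$ is invertible, and by induction so is $B_t=B_{t-1}E$.
For $p\in[0,\alpha]$ we have $(1+p)(1+\alpha-p)\ge1+\alpha$, so $(EE^\top)^{-1}\preceq(I+P)/(1+\alpha)$.
Put $W_t=(B_tB_t^\top)^{-1}=B_{t-1}^{-\top}(EE^\top)^{-1}B_{t-1}^{-1}$. Then \eqref{eq:foc} gives
\[
(1+\alpha)W_t\preceq W_{t-1}+\frac{\Sigma_t}{4\alpha\mu^2}.
\]
Let $\gamma_t=c^2(t+1)(t+2)$. Then $\gamma_t=(1+\alpha)\gamma_{t-1}$ and $\gamma_{t-1}\le2c^2t^2=4\alpha\mu^2$.
Hence $\gamma_tW_t\preceq\gamma_{t-1}W_{t-1}+\Sigma_t$. Since $\gamma_0W_0=Q$,
\begin{equation}\label{eq:meaninfo}
c^2\tau^2W_\tau\preceq Q+\sum_{t=1}^\tau\Sigma_t.
\end{equation}

To pass to the played actions, let $Y_t=Q^{-1/2}x_tx_t^\top Q^{-1/2}$.
Since $0\preceq Y_t\preceq I$, we have $e^{-Y_t}\preceq I-Y_t/2$, and so $\log\Eb_te^{-Y_t}\preceq-\frac12\Eb_tY_t$.
Lieb's theorem gives $\Eb\tr e^{J+Y}\le\tr e^{J+\log\Eb e^Y}$ for fixed symmetric $J$ and random symmetric $Y$ \citep[Corollary 3.3]{tropp}.
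It follows that $\tr\exp\big(\sum_{s\le t}(\frac12\Eb_sY_s-Y_s)\big)$ is a supermartingale with initial value $d$.
By Markov's inequality, with probability at least $1-\nu$,
\[
\sum_tx_tx_t^\top\succeq\frac12\sum_t\Sigma_t-\log(d/\nu)\,Q.
\]
Together with \eqref{eq:meaninfo}, this proves \eqref{eq:info}.

\paragraph{Proof of \eqref{eq:credit}:}
Define the potential and its round-$t$ estimate by
\[
\Phi_s(B)=\Eb_\ub\smax_l\phi_s(Bu_l),\qquad\hat\Phi^t_s(B)=\frac1M\sum_{r=1}^M\smax_l\phi_s(Bu^r_l),
\]
where the $\ub^r$ are the tuples of round $t$.
The objective that defines $\phi_{t-1}$ is $\sqrt\tau$-strongly concave, and $f_t$ is $1$-Lipschitz. Therefore
\[
\phi_t(B_tu)\le\phi_{t-1}(B_tu)-f_t(x(u))+\max_{h\ge0}\Big\{h-\frac{\sqrt\tau}2h^2\Big\}\le\psi_t(\Delta,u)-f_t(x(u))+\frac1{2\sqrt\tau}.
\]
If $|\ell_l|\le1$ for all $l$, and $p$ is the distribution with $p_l\propto e^{\zeta z_l}$, then Hoeffding's lemma gives $\smax_l(z_l-\ell_l)\le\smax_lz_l-\sum_lp_l\ell_l+\zeta/2$.
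Applying this to each tuple and averaging, we get
\[
\hat\Phi^t_t(B_t)\le\Psi_t(\Delta)-\Eb_tf_t(x_t)+\frac\zeta2+\frac1{2\sqrt\tau}.
\]
The matrix $\alpha I$ is feasible, $B_t(\alpha I)=B_{t-1}$, and $\|u\|^2=\|I\|_F^2=d$. So
\[
\Psi_t(\Delta)\le\Psi_t(\alpha I)=\hat\Phi^t_{t-1}(B_{t-1})+\mu\alpha^2d=\hat\Phi^t_{t-1}(B_{t-1})+\frac{2cd}{\sqrt t}.
\]
By Lemma~\ref{lem:mc}, with probability at least $1-\nu$ both estimates are accurate to within $1/(4\sqrt\tau)$ in every round. In that case
\[
\Phi_t(B_t)+\Eb_tf_t(x_t)\le\Phi_{t-1}(B_{t-1})+\frac{2cd}{\sqrt t}+\frac\zeta2+\frac1{\sqrt\tau}.
\]
We sum this over $t$ and use three facts.
\begin{itemize}
\item $\Phi_0(B_0)\le c\sqrt{2d}+\sqrt{k\tau}$, because $\|B_0^\top x\|\le\sqrt2c$ on $\Kc$ and $\smax\le\max+k/\zeta$.
\item $\Phi_\tau(B)\ge\Eb_\ub\max_l\max_{x\in\Kc}\{\ip{Bu_l}x-\sum_tf_t(x)\}-\sqrt\tau/2$, because $\Kc\subseteq\Bb$.
\item $\sum_t(f_t(x_t)-\Eb_tf_t(x_t))\le\sqrt{2\tau\log(1/\nu)}$ with probability at least $1-\nu$, by Azuma--Hoeffding.
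\end{itemize}
The left side of \eqref{eq:credit} is then at most
\[
(4+\sqrt2)\,cd\sqrt\tau+\Big(\tfrac32\sqrt k+\tfrac32+\sqrt{2\log(1/\nu)}\Big)\sqrt\tau .
\]
Since $k\ge\log2$, the last parenthesis is at most $3.4\sqrt k+\sqrt{2\log(1/\nu)}$.
By Cauchy--Schwarz this is less than $4\sqrt{k+\log(1/\nu)}$, which proves \eqref{eq:credit}.
We have used three events, each failing with probability at most $\nu$.\qed

\subsection{Credit Bounds the Error (Lemma~\ref{lem:conf})}

Condition on the history before phase $j$ and on all random bits of phase $j$.
The player ignores $y_t$ during the phase, and the adversary reacts only to actions.
So the conditioning fixes all actions and costs of the phase, and with them $V=V_j$, $H=H_j$ and the final matrix $B$ of DesignHedge.
Write $\tau=\tau_j$, $\nu=\nu_j$ and $c=c(\nu_j)$.
Outside an event of probability $3\nu$, these fixed objects satisfy \eqref{eq:info} and \eqref{eq:credit}. Assume that they do.

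\paragraph{The credit bounds a width:}
Let $H_{\min}=\min_{x\in\Yc_j}H(x)$ and
\[
Z(\ub)=\max_l\max_{x\in\Yc_j}\big\{|\ip{Bu_l}x|-H(x)\big\}.
\]
Tuples are closed under negation, so \eqref{eq:credit} states that $\Eb_\ub Z<0$.
Clearly $Z\ge-H_{\min}$. Hence $H_{\min}>0$, and $Z_+:=\max(Z,0)\le Z+H_{\min}$ has mean at most $H_{\min}$.
Consider the compact symmetric set $\Tc=\{\pm B^\top x/H(x):x\in\Yc_j\}$.
From $|\ip{Bu_l}x|\le H(x)+Z_+$ we obtain
\begin{equation}\label{eq:width}
\Eb_\ub\max_l\max_{z\in\Tc}\ip{u_l}z\le1+\frac{\Eb_\ub Z_+}{H_{\min}}\le2 .
\end{equation}

\paragraph{The error is subgaussian:}
The spanner rounds contribute at least $(1+\log(d/\nu))Q_j$ to $V$. So \eqref{eq:info} gives $V^{-1}\preceq2BB^\top/(c\tau)^2$.
The error in row $i$ is $\hat a_{j,i}-a_i=V^{-1}\sum_tx_t\epsilon_{t,i}$, and its coefficients are fixed.
Applying Assumption~\ref{as:3} one round at a time, we get
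\[
\Eb\exp\ip y{\hat a_{j,i}-a_i}\le\exp\big(\sigma^2y^\top V^{-1}y/2\big)\qquad\text{for all }y.
\]
Hence $\xi_i=\frac{c\tau}{\sqrt2\sigma}B^{-1}(\hat a_{j,i}-a_i)$ satisfies $\Eb e^{\ip y{\xi_i}}\le e^{\|y\|^2/2}$.

\paragraph{Comparison:}
Apply Lemma~\ref{lem:compare} to each $\xi_i$ with failure probability $\nu/n$, and use \eqref{eq:width}.
With probability at least $1-\nu$, for all $i$ and all $x\in\Yc_j$,
\[
|\ip{\hat a_{j,i}-a_i}x|=\frac{\sqrt2\sigma}{c\tau}|\ip{\xi_i}{B^\top x}|
\le\frac{2\sqrt2C_0\sigma}{c\tau}\sqrt{1+\frac{\log(2n/\nu)}{\log(2m)}}\,H(x)=\frac{2\sqrt2}{68}\cdot\frac{H(x)}\tau\le U_j(x).
\]
This proves the lemma.\qed

\subsection{Cost of Pessimism (Lemma~\ref{lem:pess})}

\paragraph{Safety:}
We have $\Yc_1\subseteq\Yc$ because $\|a_i\|\le\chi$.
If $sz\in\Yc_{j+1}$ with $s$ and $z$ as in Algorithm~\ref{alg:main}, then \eqref{eq:conf} gives $A(sz)\le s(\hat A_jz+U_j(z)\one)\le\one$.
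So every $\Yc_j$ lies in $\Yc$.

\paragraph{Comparators:}
Define
\[
s_1=\chi,\qquad z_j=x^\star/s_j,\qquad w_j=U_j(z_j),\qquad s_{j+1}=1+2s_jw_j .
\]
We claim that $s_j\in[1,\chi]$ and $z_j\in\Yc_j$. This is clear for $j=1$.
If it holds for $j$, then $0\le w_j\le1/8$ by \eqref{eq:conf} and the preliminaries. Thus $1\le s_{j+1}\le1+s_j/4\le\chi$.
It follows that $z_{j+1}\in\Xc$, and that $z_{j+1}=sz_j$ with $s=s_j/s_{j+1}\in[0,\chi]$. By \eqref{eq:conf},
\[
s\big(\hat A_jz_j+w_j\one\big)\le s\big(Az_j+2w_j\one\big)\le\frac{s_j}{s_{j+1}}\Big(\frac1{s_j}+2w_j\Big)\one=\one ,
\]
which proves the claim.
The inequality $s_{j+1}\le1+s_j/4$ also gives $s_j\le4/3+4^{1-j}\chi$. Hence $s_j\le2$ for $j\ge j_0$.

\paragraph{Cancellation:}
By the definition of $U_j$ and the Lipschitz property,
\[
\sum_{t\in I_j}\big(f_t(x_t)-f_t(x^\star)\big)\le\Gamma(\nu_j)\sqrt{\tau_j}-24\tau_jw_j+\tau_j(1-1/s_j).
\]
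For $j\le j_0$, the last term is at most $\tau_0$.
For $j>j_0$, it is at most $\tau_j(s_j-1)=2\tau_js_{j-1}w_{j-1}\le8\tau_{j-1}w_{j-1}$, which the negative term of phase $j-1$ absorbs.
Each of the $dqN$ spanner rounds adds at most $2$ to the regret. Summing over the phases proves the lemma.\qed

\subsection{Completing the proof}

By Lemma~\ref{lem:conf} and \eqref{eq:sched}, the hypothesis of Lemma~\ref{lem:pess} holds with probability at least $1-\delta$.
Since $\log(2m)\ge\log2$, the definition of $\Gamma(\cdot)$ gives
\[
\Gamma(\nu)\le\Gamma\sqrt{\log_2(2\delta/\nu)}\qquad\text{for }\nu\le\delta .
\]
The lengths $\tau_j$ with $j>j_0$ double and are at most $2T$. Using $\log_2y\le2\sqrt y$,
\[
\sum_{j_0<j\le N}\Gamma(\nu_j)\sqrt{\tau_j}\le\Gamma\sum_{j_0<j\le N}\sqrt{\tau_j\log_2(24T/\tau_j)}\le\sqrt2\,\Gamma\sum_{j_0<j\le N}(24T\tau_j)^{1/4}=\Oc(\Gamma\sqrt T).
\]
By \eqref{eq:sched}, the remaining terms in Lemma~\ref{lem:pess} add up to at most $2j_0\tau_0+2dqN$.
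Here $\tau_0\le1+\Gamma^2\log_2(24T)$ and $dq=\Oc(d^2\log(dT/\delta))$, and both $j_0$ and $N$ are $\Oc(\log(\chi T))$.
This proves the regret bound. The estimate of $\tau_0$ also covers the case $T\le\tau_0$.

Finally, $m=\lfloor\min(n/\delta,e^d)\rfloor$ satisfies $\min(\log(n/\delta),d)\le\log(2m)\le\log(2n/\delta)$, which gives the first estimate of $\Gamma$.
The estimate for $m=1$ is immediate.\qed

\subsection{Side lemmas}

\begin{lemma}[Sampling Error]\label{lem:mc}
Let $\varepsilon=1/(4\sqrt\tau)$. With probability at least $1-\nu$, for all $t\in[\tau]$, $s\in\{t-1,t\}$ and $\|\Delta\|\le\alpha_t$,
\[
|\hat\Phi^t_s(B_t(\Delta))-\Phi_s(B_t(\Delta))|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Condition on the rounds before $t$. This fixes $B_{t-1}$ and $f_1,\dots,f_t$, and the tuples of round $t$ remain independent.
We have $\|(1+\alpha_t)I-\Delta\|\le1+4/t$ and $\prod_{t\le\tau}(1+4/t)=\binom{\tau+4}4\le5\tau^4$.
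So $\|B_{t-1}^\top x\|$ and $\|B_t(\Delta)^\top x\|$ are at most $8c\tau^4=L\varepsilon/\sqrt d$ on $\Kc$.

Also $|\phi_s(y)-\phi_s(y')|\le\max_{x\in\Kc}|\ip{y-y'}x|$.
It follows that $\smax_l\phi_s(B_t(\Delta)u_l)$ is within $L\varepsilon$ of the constant $\phi_s(\zero)+k/\zeta$, and that it is $L\varepsilon$-Lipschitz in $\Delta$ for the operator norm.

Since $\alpha_t\le2$, the feasible matrices have a $1/(4L)$-net of size at most $(1+16L)^{d^2}$.
By Hoeffding's inequality, the error at a given net point exceeds $\varepsilon/2$ with probability at most $2e^{-M/(8L^2)}$.
Moving off the net adds at most $\varepsilon/2$.
A union bound over the net, $s$ and $t$ finishes the proof.
\end{proof}

\begin{lemma}[Subgaussian Comparison]\label{lem:compare}
There is a universal constant $C_0$ with the following property.
Let $\Tc=-\Tc\subset\Rb^d$ be compact, let $h(y)=\max_{z\in\Tc}\ip yz$, let $1\le m\le e^d$, and let $\nu\in(0,1)$.
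If $\Eb e^{\ip y\xi}\le e^{\|y\|^2/2}$ for all $y$, then with probability at least $1-\nu$,
\[
h(\xi)\le C_0\sqrt{1+\frac{\log(2/\nu)}{\log(2m)}}\ \Eb_\ub\max_lh(u_l).
\]
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, and let $r=\max_{z\in\Tc}\|z\|$.
The tail form of Talagrand's comparison inequality \citep[Theorems 8.5.5 and 8.6.1]{vershynin} states that, for a universal $C$, with probability at least $1-\nu$,
\[
h(\xi)\le C\big(\Eb h(g_1)+r\sqrt{\log(2/\nu)}\big).
\]
Let $\bar h=\Eb\max_{l\le m}h(g_l)$. Clearly $\bar h\ge\Eb h(g_1)$.
Testing against a longest vector of $\Tc$ and its negative gives $\bar h\ge r\,\Eb\max_l|g_{l,1}|=\Omega(r\sqrt{\log(2m)})$.

For an upper bound, write $g_l=\|g_l\|u_l/\sqrt d$, where the norms are independent of the directions.
Gaussian concentration gives $\Eb\max_l\|g_l\|\le\sqrt d+\sqrt{2\log m}\le3\sqrt d$.
So $\bar h\le3\,\Eb_\ub\max_lh(u_l)$, and the lemma follows.
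\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

Take $b=\bmin\one$. In normalized units, all rows of norm at most $5$ are allowed.
We prove three lower bounds on $R$. Their maximum has the claimed order.

\paragraph{Reduction:}
Let $p=d-1\ge2$, and let $\Zc$ be a compact convex subset of the unit ball of $\Rb^p$ that contains $\zero$.
For $\|\theta\|\le1$, consider the instance
\[
\Xc=\{(w,z/2):w\in[0,\tfrac12],\ z\in\Zc\},\qquad f_t(w,z/2)=-w,\qquad a_1=(4,2\theta),
\]
with all other rows zero and independent $\mathcal N(0,\sigma^2)$ noise.
The constraint reads $4w+\ip\theta z\le1$, so the best feasible $w$ is $(1-\min_{z\in\Zc}\ip\theta z)/4\in[\frac14,\frac12]$.
Hence, on any run without violation,
\[
4R_T\ge\Rc_\theta:=\sum_{t=1}^T\Big(\ip\theta{z_t}-\min_{z\in\Zc}\ip\theta z\Big).
\]
The hypothesis therefore implies $\Pb_\theta(\Rc_\theta>4R)\le\delta$ for every $\theta$. By the chain rule,
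\[
\mathrm{KL}(\Pb_\theta\,\|\,\Pb_{\theta'})=\frac1{2\sigma^2}\Eb_\theta\sum_t\ip{\theta-\theta'}{z_t}^2 .
\]

\paragraph{The term $\sigma d\sqrt T$:}
Let $\Zc=[-1,1]^p/\sqrt p$ and $\theta\in\{\pm\eta\}^p$, where $\eta=\frac\sigma2\sqrt{p/T}$. The condition on $T$ ensures $\|\theta\|\le1$. Put
\[
r_i(\theta)=\frac1{2T}\sum_t\big(1+\mathrm{sign}(\theta_i)\sqrt p\,z_{t,i}\big)\in[0,1],\qquad\bar r(\theta)=\frac1p\sum_ir_i(\theta).
\]
Then $\Rc_\theta=\sigma p\sqrt T\,\bar r(\theta)$.
If $\theta$ and $\theta'$ differ only in coordinate $i$, their divergence is at most $1/2$. By Pinsker's inequality, so is their total variation distance.
Since $r_i(\theta)+r_i(\theta')=1$, we get $\Eb_\theta r_i(\theta)+\Eb_{\theta'}r_i(\theta')\ge1/2$.
Averaging over $i$ and $\theta$ yields a $\theta$ with $\Eb_\theta\bar r(\theta)\ge1/4$.
For this $\theta$ we have $\Pb_\theta(\bar r(\theta)\ge1/8)\ge1/7>\delta$. So $4R\ge\sigma p\sqrt T/8$.

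\paragraph{The term $\sigma\sqrt{dT\log(1/\delta)}$:}
Let $\Zc=\{z\ge\zero:\sum_iz_i\le1\}$ and $N_i=\sum_tz_{t,i}$. With $e_i$ the standard basis vectors, set
\[
\eta=\sigma\sqrt{\frac{(p-1)\log(1/(5\delta))}{2T}},\qquad\theta=-\eta e_1.
\]
Choose $i\ge2$ with $\Eb_\theta N_i\le T/(p-1)$, and let $\theta'=\theta-2\eta e_i$. Both vectors have norm at most $1$.
Since $z_{t,i}^2\le z_{t,i}$, the divergence is at most $\log(1/(5\delta))$. The Bretagnolle--Huber inequality gives
\[
\Pb_\theta(N_1\le T/2)+\Pb_{\theta'}(N_1>T/2)\ge\tfrac12e^{-\mathrm{KL}(\Pb_\theta\|\Pb_{\theta'})}>2\delta .
\]
Now $\Rc_\theta=\eta(T-N_1)$ and $\Rc_{\theta'}=\eta(2T-N_1-2N_i)\ge\eta N_1$.
On one of the two instances, the corresponding quantity is thus at least $\eta T/2$ with probability greater than $\delta$. So $4R\ge\eta T/2$.

\paragraph{The term $\sqrt T$:}
Let $A=0$, $\Xc=\Bb$ and $f_t(x)=\omega_t\ip{e_1}x$, with independent uniform signs $\omega_t$.
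Then $R_T=\sum_t\omega_t\ip{e_1}{x_t}+|\sum_t\omega_t|$.
Its mean is at least $\sqrt{T/2}$ by Khintchine's inequality, and its second moment is at most $4T$.
By the Paley--Zygmund inequality applied to its positive part, $R_T\ge\frac14\sqrt{T/2}$ with probability at least $9/128>\delta$.
The same then holds for some fixed sign sequence. So $R\ge\frac14\sqrt{T/2}$.\qed

\end{document}
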